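# Alliance Chaos in General Lotto Games with Three or More Players Who Jointly Outspend the Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where can a succession of mutually beneficial alliances lead? In the Coalitional General Lotto game, Players who face a common Adversary may transfer budget, contests, or both. Shah and Marden showed that two Players almost always have a mutually beneficial joint transfer. With two Players, every such transfer also raises the collective payoff. We show that one more Player can remove every guarantee of this kind. Suppose that there are at least three Players and that their total budget exceeds the Adversary's. Then, outside an explicit set of measure zero, every distribution of budgets and contests can be turned into every other by finitely many bilateral joint transfers, each of which strictly benefits both participants. In particular, alliances can cycle, and they can leave every Player with almost nothing. A condition on the budgets is necessary: for three Players, the conclusion fails when their total is at most 7/8 of the Adversary's. We also show that, with at least four Players, there are games in which contest transfers alone ruin everyone. In contrast, a mutually beneficial budget transfer never harms any Player.

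**Index Terms:** game theory, coalition formation, bilateral exchange, improvement cycles, General Lotto

## I. Introduction

Agents who share an opponent often cooperate through a series of separate agreements, each signed by two parties who both gain from it. A mechanism for such agreements should therefore be judged on two counts: how often it offers a deal, and where the deals lead when they accumulate.

The Coalitional General Lotto game is a standard model for the first question. Two Players fight a common Adversary over separate sets of contests, and the Adversary divides its budget between them after observing any transfers. Kovenock and Roberson [2] showed that a *budget transfer* can benefit both the donor and the recipient. Shah and Marden [1], [3] added *contest transfers* and *joint transfers*, which move both goods at once. They proved that the three mechanisms attain the same maximum collective payoff, but that only joint transfers offer mutual benefit in almost every game. They accordingly suggest joint transfers as the default for self-interested allies, and they propose extending the comparison to more competitors.

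With two Players the second question is benign, because a mutually beneficial transfer raises the collective payoff and can never be undone. We examine how much of this survives among more Players:

**Q1:** Which outcomes can a sequence of mutually beneficial joint transfers produce?

**Q2:** Are budget transfers and contest transfers any safer?

**A1:** In **Theorem 1**, we show that almost every outcome can be produced, from almost every starting point, if there are at least three Players and they jointly outspend the Adversary. The only games excluded are those in which two Players have exactly the same ratio of budget to valuation. **Theorem 3** shows that the budget condition cannot be dropped.

**A2:** In **Theorem 2**, we show that a mutually beneficial budget transfer never lowers any Player's payoff. With at least four Players, however, there are nearly optimal games in which contest transfers destroy all but an arbitrarily small fraction of every Player's payoff.

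Thus budget transfers, although available less often than joint transfers, are the only one of the three mechanisms that is safe for any number of Players.

Other work on the coalitional game treats lossy transfers [4] and alliances under uncertainty [5], in both cases for a single transfer between two Players; see [6] for a survey. Díaz-García, Bullo, and Marden [7] study bilateral budget transfers on networks of Tullock contests and use gradient dynamics to find beneficial ones. That a Player can deflect the Adversary by giving up contests is known from [1], [8], and we use this effect repeatedly.

In exchange economies without externalities, voluntary bilateral trades are Pareto improvements, and the classical question is whether they reach efficiency [9], [10]. Gomes and Jehiel [11] showed that externalities can sustain cycles in abstract finite-state models. The form of Theorem 1 is borrowed from McKelvey's chaos theorem for majority voting [12], although the proof is unrelated. We know of no earlier result of this kind for Blotto or Lotto alliances.

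## II. Model

### A. General Lotto Game

A Player with budget $x>0$ and an Adversary with budget $y$ randomize their allocations over contests of total valuation $\phi$, meeting their budgets in expectation. The larger allocation wins each contest. By [13] (see also [1, Corollary 1]), the Player's unique equilibrium payoff is $\phi f(y/x)$, where

$$f(t)=\begin{cases}1-t/2, & 0\le t\le 1,\\ 1/(2t), & t>1.\end{cases}$$

The Adversary receives the rest of $\phi$.

### B. Coalitional General Lotto Game

We use the model of [1] with $N$ Players, and we allow several transfers before the Adversary moves.

**Stage 0 (Initialization):** Player $i$ holds budget $X_i>0$ and valuation $\phi_i>0$, both divisible. The Adversary's budget is $1$. We write $X=\sum_i X_i$ and $\Phi=\sum_i\phi_i$, and we let $\mathbf G$ be the set of games $G=(X_i,\phi_i)_{i=1}^N$ with these totals.

**Stage 1 (Alliance Formation):** The Players perform finitely many transfers. A *joint transfer* redistributes the holdings of two Players between those two. It is a *budget transfer* if the valuations are unchanged, and a *contest transfer* if the budgets are unchanged.

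**Stage 2 (Adversary Optimization):** The Adversary observes the resulting game. It chooses $Y_i\ge0$ with $\sum_iY_i=1$ to minimize $\sum_i\phi_if(Y_i/X_i)$.

**Stage 3 (Budget Allocation):** The $N$ Lotto games are played, and Player $i$ receives $U_i=\phi_if(Y_i/X_i)$.

We call $r_i=X_i/\phi_i$ the *strength* of Player $i$. A game is *regular* if the strengths are pairwise distinct. Regular games form an open subset of $\mathbf G$ of full measure. The Adversary's best response in a regular game is unique (Appendix A), so no result below depends on tie-breaking.

**Definition 1 (Reachability).** A transfer between two regular games is *mutually beneficial* if both participants have strictly higher payoffs in the second game. A game $H$ is *reachable* from $G$ if a finite sequence of mutually beneficial joint transfers leads from $G$ to $H$ through regular games.

This applies the criterion of [1] at each step. The participants compare their payoffs before and after their own transfer, and do not anticipate later ones.

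## III. Results

### A. Joint Transfers

**Theorem 1 (Chaos).** *If $N\ge3$ and $X>1$, then every regular game in $\mathbf G$ is reachable from every regular game in $\mathbf G$.*

*Proof:* See Appendix B. ∎

The maximum collective payoff over $\mathbf G$ is $\Phi f(1/X)$ (Appendix A). Under the hypotheses of Theorem 1, we obtain four consequences.

a) Every regular game admits a mutually beneficial joint transfer, and such transfers can bring the collective payoff arbitrarily close to its maximum. In this sense the positive results of [1] extend to $N$ Players.

b) Such transfers can also make all $N$ payoffs arbitrarily small. Take a target in which one Player holds almost all the valuation and almost no budget, and apply (2) below.

c) Every regular game lies on a cycle of mutually beneficial transfers.

d) Any function on regular games that never decreases under mutually beneficial joint transfers is constant. Hence no other welfare measure can play the role that the collective payoff plays for two Players.

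Table I shows the effect that drives the proof. The Adversary spends everything against the Player of least strength. Player 1 first pays Player 2 to take over that position. Player 2 then escapes it through a small gift to Player 3. Player 1 is the target again, and has lost its payment.

**Table I. Two mutually beneficial transfers (payoffs rounded).**

| Game | Budgets | Valuations | Payoffs |
|---|---|---|---|
| Initial | 2, 2, 2 | 20, 19, 10 | 15, 19, 10 |
| After 1 and 2 trade | 1.55, 2.45, 2 | 15.05, 23.95, 10 | 15.05, 19.06, 10 |
| After 2 and 3 trade | 1.55, 2.45, 2 | 15.05, 23.70, 10.25 | 10.20, 23.70, 10.25 |

We show that a near-tie of this kind can always be created, and that it can be used to strip a Player of almost everything. Once only two Players have substantial holdings, they undercut each other, as in Bertrand competition, by shedding contests to Players who cannot defend them. All payoffs then approach zero, and any target is only $N-1$ transfers away.

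### B. Budget and Contest Transfers

**Theorem 2 (Single mechanisms).**

*a) For every $N$ and $X$, a mutually beneficial budget transfer does not decrease any Player's payoff.*

*b) For every $N\ge4$ and $\varepsilon>0$, there is a regular game with the following two properties. Its collective payoff is at least $1-\varepsilon$ times the maximum, and some sequence of mutually beneficial contest transfers leaves every Player with at most $\varepsilon$ times its initial payoff.*

*Proof:* See Appendix C. ∎

A donor of budget gains only if the Adversary's marginal return rises, which relieves every outsider as well. A donor of contests can gain simply by redirecting the attack to someone else.

### C. A Stronger Adversary

Theorem 1 fails for $N=2$, since the collective payoff then rises at every step. It also fails when the Adversary is strong enough.

**Theorem 3 (Trapping regions).** *Suppose that $X\le1/3$, or that $N=3$ and $X\le7/8$. Then the game in which all Players have equal holdings has arbitrarily small neighborhoods that no mutually beneficial joint transfer leaves. Within them, every such transfer benefits all $N$ Players.*

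*Proof:* See Appendix D. ∎

In particular, the constant $1$ in Theorem 1 cannot be replaced by any number below $7/8$.

## IV. Conclusion

When three or more Players jointly outspend their Adversary, requiring mutual benefit at every step places no restriction on which regular game joint transfers produce. A guarantee must come from something further, such as the consent of outsiders or a restriction to budget transfers.

Theorem 1 concerns what is possible. Its sequences may be long and some of its gains tiny, and it does not predict the behavior of farsighted Players. We have not settled the range $7/8<X\le1$ for three Players, the range $1/3<X\le1$ for more Players, or Theorem 2b) for three Players.

## Appendix

### A. Adversary's Best Response

The function $f$ is convex and continuously differentiable. Hence $Y$ is a best response if and only if there is a *threshold* $\rho>0$ such that, for all $i$,

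$$r_i\max\{1,Y_i/X_i\}^2\ge\rho,\quad\text{with equality if }Y_i>0. \tag{1}$$

Each Player is therefore of one of three types.

- *Weak* ($r_i<\rho$): $Y_i=\sqrt{\rho X_i\phi_i}>X_i$ and $U_i=Y_i/(2\rho)$.
- *Marginal* ($r_i=\rho$): $0\le Y_i\le X_i$ and $U_i=\phi_i-Y_i/(2\rho)$.
- *Strong* ($r_i>\rho$): $Y_i=0$ and $U_i=\phi_i$.

The *residual attack* is $R=1-\sum_{i\text{ weak}}Y_i$. A number $\rho$ is a threshold exactly when $R$ lies between $0$ and the total budget of the marginal Players. We use four facts.

*Monotonicity.* For fixed holdings of Player $i$, a larger $\rho$ gives a weakly larger $Y_i$, and a strictly larger one if $Y_i>0$. So the threshold is unique. The best response is unique if at most one Player is marginal.

*Bounds.* In every case $Y_i\le\sqrt{\rho X_i\phi_i}$ and $U_i\le\sqrt{X_i\phi_i/\rho}$. By Cauchy–Schwarz,

$$\rho\ge\frac1{X\Phi},\qquad \phi_if(1/X_i)\le U_i\le\sqrt{X\Phi X_i\phi_i}. \tag{2}$$

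*Collective payoff.* The Adversary can choose $Y_i=X_i/X$. By (1), this is optimal exactly when all strengths are equal. Thus

$$\sum_iU_i\le\Phi f(1/X),\quad\text{with equality iff all strengths are equal.} \tag{3}$$

The same holds, with their own totals, for any set of Players who draw the Adversary's entire budget.

*Continuity.* Let $\overline{\mathbf G}$ be the closure of $\mathbf G$, in which holdings may vanish. Player $i$ is *active* if $X_i\phi_i>0$. Inactive Players receive $0$ and have no type, and the Adversary responds to the active Players only. A game is *determinate* if at most one Player is marginal.

Let $G^t\to G$ in $\overline{\mathbf G}$, with any choice of best responses. By (2), the payoffs of the Players inactive in $G$ tend to $0$. If $G$ has an active Player, then (1) and (2) keep the thresholds in a compact subset of $(0,\infty)$. The attacks on the Players inactive in $G$ then vanish, and (1) passes to the limit. So the thresholds converge, and every limit point of the best responses is a best response in $G$. In particular, payoffs are continuous at determinate games.

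### B. Proof of Theorem 1

Fix a regular initial game. Let $\mathbf K\subseteq\overline{\mathbf G}$ be the closure of the set of games reachable from it.

#### 1) Transfers between limit games

A *standoff* is a game with exactly two marginal Players $P,Q$ and with $0<R<X_P+X_Q$. Put $\sigma=X_P+X_Q-R$.

Consider nearby games with $r_P<r_Q$. By (1), either $Y_Q=0$ or $Y_P>X_P$ in these games, so $Y_P\to\min\{X_P,R\}$ as they approach the standoff. In this limit we say that $P$ is *exposed* and $Q$ is *sheltered*. Writing $U_P^-$ and $U_P^+$ for the payoffs of $P$ when exposed and when sheltered, we have

$$U_P^+=\frac1\rho\min\Big\{X_P,\frac{X_P+\sigma}2\Big\},\qquad U_P^+-U_P^-=\frac{\Delta}{2\rho}, \tag{4}$$

where $\Delta=\min\{X_P,X_Q,R,\sigma\}>0$.

A payoff vector is *available* at $G\in\mathbf K$ if it is the limit of the payoffs of reachable games converging to $G$. At a determinate game in $\mathbf K$, the unique payoff vector is available. At a standoff in $\mathbf K$, at least one of the two choices of exposed Player is available.

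**Lemma 1.** *Let $U$ be available at $G\in\mathbf K$, and let $G'\in\overline{\mathbf G}$ arise from $G$ by a transfer between $i$ and $j$. Suppose that either*

- *$G'$ is determinate, with payoffs $U'$; or*
- *$G'$ is a standoff in which $i$ or $j$ is marginal, and $U'$ is the payoff vector with that Player sheltered.*

*If $U_i'>U_i$, and either $U_j'>U_j$ or $j$ is inactive in $G$, then $G'\in\mathbf K$.*

*Proof:* Since $U_i'>0$, the pair holds positive amounts of both goods. Perturb their split in $G'$ so that both are active and their strengths differ from each other and from those of the other active Players. In a standoff, do this so that the sheltered Player becomes the stronger of the two marginal Players. This gives determinate games $G''$ arbitrarily near $G'$, with payoffs arbitrarily near $U'$.

When $G''$ is near enough, both $i$ and $j$ receive more in $G''$ than under $U$. (If $j$ is inactive in $G$, then $U_j=0$.) Take reachable games $G^t\to G$ with payoffs tending to $U$. Redistribute the holdings of $i$ and $j$ in $G^t$ to obtain regular games converging to $G''$. By continuity, these transfers are mutually beneficial for large $t$. So $G''\in\mathbf K$, and hence $G'\in\mathbf K$. ∎

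To *pool* $P$ and $Q$ is to give each a positive share of their combined holdings, at equal strengths. If this produces a standoff between them, then $\rho$, $R$, and their total payoff $V=(X_P+X_Q-R/2)/\rho$ do not depend on the shares.

**Lemma 2.** *Let $G\in\mathbf K$ be determinate. Suppose that pooling $P$ and $Q$ produces a standoff between them with $V>U_P(G)+U_Q(G)$. Then $\mathbf K$ contains such a standoff with $U_P(G)<U_P^+<V-U_Q(G)$.*

*Proof:* By (4), $U_P^+$ increases continuously from $0$ to $V$ with the share of $P$. Also $U_Q^-=V-U_P^+$. Choose the share accordingly and apply Lemma 1. ∎

#### 2) Creating a standoff

Call a game *clean* if its inactive Players hold nothing at all.

**Lemma 3.** *If $\mathbf K$ contains a clean determinate game with at least three active Players, then it contains a clean standoff with the same active Players.*

*Proof:* We distinguish three cases.

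*Case 1: No Player is weak.* The marginal Player $m$ bears $R=1\le X_m$. Pool $m$ with a strong Player $d$ of least strength. This gives a standoff with a higher threshold. The pair's total $\phi_m+\phi_d-1/(2\rho)$ therefore rises, and Lemma 2 applies.

*Case 2: No Player is strong.* Since $X>1$, not everyone is weak. So one Player $m$ is marginal and at least two are weak. For a weak Player $i$, put

$$q_i=\frac{X_i}{Y_i}=\sqrt{\frac{r_i}{\rho}}<1,\qquad e_i=\rho\phi_i-X_i=Y_i\Big(\frac1{q_i}-q_i\Big).$$

Suppose first that two weak Players $i,j$ have $q_i,q_j>1/2$. Label them so that $Y_i-X_i\le Y_j-X_j$. Let $i$ hand valuation $e_i/\rho$ to $j$, which raises $r_i$ to $\rho$. At the same threshold, $j$ draws $Y_j'=\sqrt{Y_j^2+X_je_i}$. Since $e_i<3Y_i/2$,

$$0<Y_j'-Y_j\le q_je_i/2<Y_i.$$

The new residual attack is therefore positive. Since $X>1$ and every weak Player draws more than its budget, we also have $\sigma>Y_j'-X_j>Y_i-X_i$. The new game is thus a standoff between $m$ and $i$. By (4) and $X_i>Y_i/2$, we get $U_i^+>Y_i/(2\rho)$. Player $j$ also gains, and Lemma 1 applies.

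Otherwise, let $i$ be a weak Player with the largest $q_i$, and write $q=q_i$ and $e=e_i$. Let $z<1$ be the total attack on the other weak Players. Each of them has $q_j\le1/2$, so

$$x:=X_m+X_i>1-z/2.$$

Pooling $m$ and $i$ gives them strength $\theta^2\rho$, where $\theta^2=x/(x+e)$ and $q<\theta<1$. At this threshold the others remain weak and draw $\theta z$. Since $X>1$, we have $0<1-\theta z<x$, so the pooled game is a standoff. In terms of the original threshold,

$$\rho(U_m+U_i)=x+\frac{eq}{1+q}-\frac{1-z}2,\qquad \rho V=x+e-\frac1{2\theta^2}+\frac z{2\theta}.$$

Subtracting,

$$\rho(V-U_m-U_i)=\frac e{2x}\left[\frac{2x}{1+q}+\frac{z\theta}{1+\theta}-1\right]>\frac e{2x}\cdot\frac{(1-z)(1-q)}{1+q}>0.$$

Lemma 2 applies.

*Case 3: Some Player $j$ is weak and some Player $d$ is strong.* We first make a small preparatory transfer, in which $d$ gives up a little budget in return for a much smaller valuation.

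- If a marginal Player $m$ is attacked, $d$ trades with $m$. Then $\rho$ rises, $R$ falls, and the pooled strength of $j$ and $d$ falls.
- Otherwise $d$ trades with $j$. Then $X_j\phi_j$ rises, $\rho$ falls, and the pooled strength of $j$ and $d$ is unchanged.

In both cases both participants gain. We may therefore assume that the pooled strength of $j$ and $d$ differs from $\rho$, and that either a marginal Player $m$ has $0<R<X_m$ or no Player is marginal.

A *slide* moves budget from $d$ to $j$ and valuation from $j$ to $d$, keeping $X_j\phi_j$ constant, until one of the two reaches strength $\rho$. By our assumption they do not arrive together. The same $Y$ remains a best response throughout, and under it $d$ strictly gains while $j$ is indifferent.

Suppose that $m$ is marginal with $0<R<X_m$. As a single transfer, move a little budget from $d$ to $j$ and then slide. The result is a standoff between $m$ and the Player who arrives. Both $j$ and $d$ strictly gain when that Player is sheltered, so Lemma 1 applies.

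Suppose instead that no Player is marginal, and slide. If $d$ arrives, continue slightly along the same curve. Then $\rho$ falls, so $j$ gains, and $d$ is marginal with a small positive $R$. If $j$ arrives, let $d$ give it slightly more budget. Then $j$ is marginal with $0<R<X_j$, and it gains because $\rho$ rises and $R$ does not. Either way, $d$ retains a strict gain.

By Lemma 1, $\mathbf K$ now contains a clean determinate game with a marginal Player $m$ and $0<R<X_m$. Such a game is covered by Case 1, Case 2, or the first alternative of Case 3. ∎

#### 3) Eliminating a Player

**Lemma 4.** *If $\mathbf K$ contains a clean standoff $G$ with $n\ge3$ active Players, then it contains a clean determinate game with $n-1$ active Players.*

*Proof:* Let $P,Q$ be the marginal Players, and let $j$ be a third active Player. We use two operations.

*Gifts.* A gift of size $g$ moves budget $g$ and valuation $g/\rho$ from a marginal Player to $j$. For small $g$, the result is a standoff with the same threshold, and $j$ strictly gains.

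Suppose that the payoffs with $Q$ exposed are available. By (4), $Q$ gains from making a small gift and becoming sheltered. If we add a much smaller valuation to the gift, Lemma 1 gives determinate games in $\mathbf K$, arbitrarily near $G$, with $r_P<r_Q$. So the payoffs with $P$ exposed are available too. The argument is symmetric in $P$ and $Q$. Consequently both choices are available, and $G$ is a limit of clean determinate games $G^t\in\mathbf K$ with the same active Players and $r_P<r_Q$.

*Payments.* Suppose that $R<X_P$, or that no Player is weak. For large $t$, pooling $P$ and $Q$ in $G^t$ gives a standoff. It also strictly raises their total payoff:

- If $R<X_P$, then $P$ is marginal and $Q$ is strong in $G^t$. The total is $\phi_P+\phi_Q-R/(2\rho)$ before and after, and pooling raises $\rho$ without raising $R$.
- If no Player is weak, the pair draws the entire attack before and after, and (3) applies.

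Apply Lemma 2 to $G^t$. Both of its bounds on $U_P^+$ converge to $U_P^-(G)$. In the limit, $\mathbf K$ contains a standoff that differs from $G$ only in the shares of $P$ and $Q$, and in which $U_P^+$ equals $U_P^-(G)$. By (4), the new budget of $P$ satisfies

$$0<X_P'\le X_P-\Delta/2. \tag{5}$$

The values of $\rho$, $R$, and $\sigma$ are unchanged, and $X_Q$ has increased.

If no Player is weak, repeat the payment. By (5), $X_P\to0$. In the limit $P$ holds nothing and $Q$ is the only marginal Player, as required.

Otherwise choose $j$ weak. Gifts leave $e_j=\rho\phi_j-X_j>0$ unchanged, so $Y_j=\sqrt{X_j(X_j+e_j)}$ grows by more than the size of the gift. Hence $R$ falls and $\sigma$ rises. By (4) and Lemma 1, any gift with $g<\Delta/2$ that keeps $R$ positive leads to a game in $\mathbf K$.

Let $G_s$ be the game in which $P$ and $Q$ have each given $j$ the fraction $s$ of their holdings. Its residual attack $R(s)$ is continuous, decreasing, and at most $R-s(X_P+X_Q)$. It therefore vanishes at some $s^*<1$. For fixed $s<s^*$, the quantity $\Delta$ is bounded away from zero on the way to $G_s$. Finitely many gifts thus show that $G_s\in\mathbf K$.

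From $G_s$, make payments until $X_P\le R(s)$. By (5), finitely many suffice. Now let $s\to s^*$. In the limit $P$ holds nothing and $Q$ is the only marginal Player. ∎

#### 4) Ruining all Players

**Lemma 5.** *There are Players $P,Q$ such that $\mathbf K$ contains every game in which $P$ and $Q$ hold all the budget and the other Players hold all the valuation.*

*Proof:* By Lemmas 3 and 4, $\mathbf K$ contains a clean determinate game with two active Players $P,Q$. Their strengths differ, since otherwise $X>1$ would make both marginal. By (3) and Lemma 2, $\mathbf K$ contains a clean standoff between them. Label them so that the payoffs with $P$ exposed are available.

Fix $\gamma>1$. Let $P$ and $Q$ take turns handing valuation to inactive Players, so that $(r_P,r_Q)$ runs through

$$(\rho,\rho),\ (\gamma\rho,\rho),\ (\gamma\rho,\gamma^2\rho),\ (\gamma^3\rho,\gamma^2\rho),\ \dots$$

Recipients exist because $N\ge3$, and they stay inactive because they have no budget.

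In each of the first three steps, the donor's payoffs before and after tend to its exposed and sheltered payoffs as $\gamma\to1$. So the donor gains when $\gamma$ is near $1$. Each later step is a copy of the second or third with both valuations multiplied by a common factor, which multiplies the payoffs by that factor. By Lemma 1, all these games belong to $\mathbf K$. So does their limit, in which $\phi_P=\phi_Q=0$.

Each step moves at most $(1-\gamma^{-2})\Phi$, to a recipient of our choice. Letting $\gamma\to1$, we obtain every distribution of $\Phi$ among the other Players.

It remains to vary the budgets. Let $P$ take valuation $\delta>0$ from an inactive Player, so that $P$ is the only active Player. Then let $P$ take any part of the budget of $Q$. Both steps benefit $P$ and have an inactive partner, so Lemma 1 applies. Let $\delta\to0$. Together with the symmetric argument for $Q$, this gives every division of $X$. ∎

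#### 5) Reaching the target

Let $H=(X_i^*,\phi_i^*)_i$ be regular. Label the Players other than $P,Q$ as $1,\dots,k$ and $C$, where $k=N-3$. Choose small numbers $\eta>0$ and $0=\delta_0<\delta_1<\dots<\delta_k$ with

$$\delta_{i-1}<\delta_i\,f(1/X_Q^*),\qquad 1\le i\le k.$$

Define a game $Z$ as follows. Player $P$ holds budget $X_P^*+\eta$, and $Q$ holds the remaining budget. Each Player $i\le k$ holds valuation $\phi_i^*+\delta_i-\delta_{i-1}$, and $C$ holds the remaining valuation. By Lemma 5, there are reachable games $Z^t\to Z$. From $Z^t$, perform the following transfers.

1. For $i=1,\dots,k$, Player $i$ trades with $Q$ so that $i$ has exactly its target holdings.
2. Player $P$ trades with $C$ so that $P$ has exactly its target holdings.
3. Players $Q$ and $C$ trade to complete $H$.

We check mutual benefit for large $t$, using (2). In steps 1 and 2, the payoffs of $i$, $P$, and $C$ rise from $o(1)$ to amounts bounded away from zero. In its trade with $i$, Player $Q$ keeps a budget above $X_Q^*$. Its payoff therefore rises from at most $\delta_{i-1}+o(1)$ to at least $\delta_if(1/X_Q^*)-o(1)$. Before step 3,

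$$U_Q\le\delta_k+o(1),\qquad U_C\le\Phi\sqrt{X\eta}+o(1).$$

Both are below the corresponding payoffs in $H$ when $\delta_k$ and $\eta$ are small.

Finally, the intermediate games are regular. Players who have not yet traded keep their distinct strengths from $Z^t$, which tend to $0$ or $\infty$. Players who have reached their targets have the distinct strengths of $H$. After trading in step 1, $Q$ has a strength with a finite limit above all the target strengths. After step 2, $C$ has a strength with a positive limit below all of them. Hence $H$ is reachable. ∎

### C. Proof of Theorem 2

*a)* Use primes for the game after the transfer, and let $d$ be the donor. Its valuation is unchanged and its payoff rises, so $Y_d'/X_d'<Y_d/X_d$. In particular $Y_d>0$. Since $r_d'<r_d$, (1) gives

$$\rho'\le r_d'\max\{1,Y_d'/X_d'\}^2<r_d\max\{1,Y_d/X_d\}^2=\rho.$$

By monotonicity, no Player outside the transfer draws a larger attack.

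*b)* We choose parameters in the order $t\in[0.9,1)$, $\delta\in(0,1)$, $L\in\mathbb N$, $\kappa\in(0,1-t)$, and $\eta>0$.

Three *rich* Players have budget $1$ each and valuations $1$, $1-\kappa$, and $t$. Each Player $i\ge4$ has budget $i\eta$ and valuation $\delta$. Put $\nu=(1-\kappa)(1-t)$. A round starts with rich valuations $s\cdot(1,1-\kappa,t)$, in some order, and consists of two transfers:

1. The holder of $s$ keeps $s(t^2-\nu)$ and gives the rest to Player 4.
2. The holder of $s(1-\kappa)$ gives $s\nu$ to the donor of step 1.

The rich valuations are then $st\cdot(1,1-\kappa,t)$, in some order. We perform $L$ rounds.

For small $\eta$, all these games are regular, and the rich Player with the largest valuation $v$ is marginal. That Player receives $v(1/2+O(\sqrt\eta))$. The other rich Players receive their full valuations, and each Player $i\ge4$ receives $\frac12\sqrt{X_i\phi_iv}$.

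In step 1, the donor's payoff rises from about $s/2$ to $s(t^2-\nu)\ge0.71s$. The product $\phi_4v$ is multiplied by at least $(1+t^L(1-t)/\Phi)(1-\kappa)$. This exceeds $1$ for small $\kappa$, so Player 4 gains too. In step 2, the donor's payoff rises from about $s(1-\kappa)/2$ to $st(1-\kappa)$, and the recipient gains $s\nu$.

As $t\to1$ and $\delta,\eta\to0$, the initial collective payoff and the maximum in (3) both tend to $5/2$. After $L$ rounds, each rich Player has at most $2t^L$ times its initial payoff. Each other Player has at most $\sqrt{t^L\Phi/\delta}$ times its initial payoff. Both factors are below $\varepsilon$ for large $L$. ∎

### D. Proof of Theorem 3

Rescale so that every Player in the symmetric game $G^\circ$ holds $(1,1)$ and the Adversary has budget $Nb$, where $b=1/X>1$. In $G^\circ$, everyone is weak and receives $1/(2b)$. In these units, (2) gives $\rho\ge b^2$ in every game. Write $s_i=\sqrt{X_i\phi_i}$.

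**Claim.** *No transfer from $G^\circ$ to a different game in $\overline{\mathbf G}$ gives both participants at least $1/(2b)$, under any best response.*

Suppose that one does, and write the new threshold as $\rho=b^2z^2$ with $z\ge1$. The outsiders are weak. One participant $i$ has strength at most $1$ and is also weak. Its payoff is $s_i/(2bz)$, so $s:=s_i\ge z$.

If the other participant $m$ is weak, then $s_m\ge z$ too. By Cauchy–Schwarz, $s_i+s_m\le2$, with equality only at equal strengths. This forces the new game to be $G^\circ$.

So $m$ is marginal or strong. Then $X_m\ge\rho\phi_m$ and $U_m=\phi_m-Y_m/(2\rho)$. Put

$$w=z^2+Y_m/b=z^2+N-(N-2)z-zs\ \ge\ z^2.$$

The condition $U_m\ge1/(2b)$ gives $\phi_m\ge w/(2bz^2)$ and $X_m\ge bw/2$. Hence

$$s^2\le\Big(2-\frac{bw}2\Big)\Big(2-\frac w{2bz^2}\Big), \tag{6}$$

with both factors positive. Since $s\ge1$ and $w\ge z^2\ge1$, this implies $1\le17/4-b-1/b$, which is false for $b\ge3$.

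Now let $N=3$ and $b\ge8/7$. From $w\ge z^2$ we get $z+z^2\le3$, so $z<4/3$. For fixed $w$ and $z$, the right side of (6) decreases in $b\ge1$. So (6) also holds with $b=8/7$, again with positive factors. Multiply the factors by $6/5$ and $5/6$, respectively, and apply the AM–GM inequality. With $a=48/35$, we obtain

$$2s+\frac{z^2+3-z-zs}2\Big(a+\frac1{az^2}\Big)\le\frac{61}{15}.$$

The left side increases in $s$, because $1<az<2$. It is therefore at least

$$h(z)=2z+\frac{3-z}2\Big(a+\frac1{az^2}\Big).$$

The function $h$ is convex on $[1,4/3]$, with $h(1.1)>4.075$ and $-0.03<h'(1.1)<0$. So $h>4.068>61/15$ on this interval. This contradiction proves the Claim.

Let $\Omega_\varepsilon$ be the set of games in which some best response gives every Player more than $1/(2b)-\varepsilon$. By continuity, it is a neighborhood of $G^\circ$. By (3) and compactness, it shrinks to $G^\circ$ as $\varepsilon\to0$.

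For small $\varepsilon$, all Players are weak both before and after any mutually beneficial transfer that starts in $\Omega_\varepsilon$. Indeed, all Players are weak near $G^\circ$, so a convergent subsequence of counterexamples with $\varepsilon\to0$ would contradict the Claim.

When all Players are weak, $U_i=s_iS/(2Nb)$ with $S=\sum_js_j$. A pair can then raise its total payoff only by raising $S$, which strictly benefits every outsider. So the transfer benefits all $N$ Players and stays in $\Omega_\varepsilon$. ∎
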